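# Order-Optimal Stochastic Threshold Group Testing with Unknown Parameters and Fast Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stochastic threshold group testing, $K$ of $n$ items are defective. A pool tests negative if it holds at most $\ell$ defectives, positive if it holds at least $u$, and according to a fair coin otherwise. We study the case where $(K,\ell,u)$ is only known to lie in an arbitrary set $\Pi$ of triples with $u\le K/\kappa$, for a large constant $\kappa$. We define a covering weight $\Phi(\Pi)$ and give a randomized non-adaptive scheme with $\mathcal O(\Phi(\Pi)\log n)$ tests. For any fixed defective set, it recovers all defectives in time $\mathcal O(K\log^2 n)$ with probability at least $1-K^{-\alpha}$, where $\alpha$ is any prescribed constant. This time bound depends on neither the thresholds nor $\Pi$. If $K\le n^\beta$ throughout $\Pi$ for a constant $\beta<1$, we prove that every non-adaptive scheme needs $\Omega(\Phi(\Pi)\log n)$ tests. In particular, when the thresholds are known and $K$ lies between $(1-\delta)K_+$ and $K_+$, the optimal number of tests is $\Theta((1+\delta\sqrt{\ell+1})K_+\log n)$.**

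## I. Introduction

Group testing seeks $K$ defective items among $n$ by testing pools of items. In the threshold version [2], a test responds only when its pool holds enough defectives. Such a test is informative only if the expected number of defectives in the pool is within a few standard deviations of a threshold. For a large threshold $u$, this fixes the pool size up to a relative error of about $1/\sqrt u$. The designs of [1], [3], [4] are accordingly tuned to the value of $K$ and to the thresholds, although these are rarely known so precisely.

### A. Our Contributions

We consider the stochastic model of [3], in which a pool whose count lies strictly between $\ell$ and $u$ returns a random bit. For this model, Reisizadeh, Abdalla and Pedarsani [1, Theorem 1] give a sub-linear time scheme with $\Theta(\sqrt uK\log^3n)$ tests and decoding time $\mathcal O(u^{3/2}K\log^4n)$. It assumes that $K$ and $u=o(K)$ are known, and it stores a look-up table with $\binom nu$ columns.

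We improve both bounds and remove the need to know the parameters. The designer and the decoder are given only a set $\Pi$ of possible triples $(K,\ell,u)$, each with $u\le K/\kappa$ for a large constant $\kappa$. This condition includes the regime of [1].

- Theorem 1 gives a scheme with $\mathcal O(\Phi(\Pi)\log n)$ tests, where $\Phi$ is defined in Section II. With probability at least $1-K^{-\alpha}$ it finds the defective set in time $\mathcal O(K\log^2n)$. Here $K$ is the true number of defectives, however large $\Pi$ is. The decoder has random access to the test results and reads only some of them.
- Theorem 2 shows that this number of tests is optimal up to a constant factor for every such $\Pi$ in which $K\le n^\beta$.

The table compares three cases of our result with earlier work.

| Scheme | Prior knowledge | Tests | Decoding time |
|---|---|---|---|
| [3], constant error | $K$, thresholds | $\mathcal O(\sqrt\ell K\log n)$ | $\mathcal O(n\log n)$ |
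| [1] | $K$, $u$ | $\Theta(\sqrt uK\log^3n)$ | $\mathcal O(u^{3/2}K\log^4n)$ |
| [4] | $K$, thresholds | $\mathcal O(K\log n)$ | $\mathcal O(nK\log n)$ |
| Here | $K$, one threshold | $\mathcal O(K\log n)$ | $\mathcal O(K\log^2n)$ |
| Here | $\ell$, and $(1-\delta)K_+\le K\le K_+$ | $\mathcal O((1+\delta\sqrt{\ell+1})K_+\log n)$ | $\mathcal O(K\log^2n)$ |
| Here | $K\le K_+$ and $\ell<\lambda_+$ | $\mathcal O(\sqrt{\lambda_+}K_+\log n)$ | $\mathcal O(K\log^2n)$ |

Thus upper bounds on $K$ and $u$ that are tight within a constant factor already suffice to save a factor $\log^2n$ in tests and $u^{3/2}\log^2n$ in time over [1]. Our error probability is polynomially small in $K$, whereas that of [1] is polynomially small in $n$. Remark 2 obtains the latter guarantee too, still with smaller bounds than [1]. Our constants are large, and we do not optimize them.

### B. Related Work

Cheng, Jaggi and Zhou [4] treat general monotone test functions and obtain the optimal order of tests for our model. Their algorithm needs the exact value of $K$, and they leave open the case where $K$ is known up to a small multiplicative factor. Corollary 1 settles that case for stochastic threshold tests with $u\le K/\kappa$ and $K\le n^\beta$.

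For known $K$ and a constant threshold without a gap, [5] studies the sharp threshold of the constant-column design, and [6] attains the corresponding number of tests in polynomial time. The efficiently decodable threshold designs of [7], [8] need a number of tests that is at least quadratic in $K$.

For classical tests, sparse-graph codes were used in [9], and $\mathcal O(K\log n)$ tests and time were reached in [10], [11]. Noisy tests are treated in [12], [13].

Our construction borrows several ideas.

- Adding a large background pool, and using positive frequencies to find out which background is suitable, follows the reference groups of [3].
- Signed Hadamard sketches with a search over prefixes appear in [14]. Prefix searches also underlie [10]–[12].
- Cutting an encoded name into pieces of about $\log\log n$ bits comes from [15].
- Decoding a sum of codewords of a linear code comes from [16].
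- The last decoding step peels an invertible Bloom lookup table [17].

The converse starts from the observation that one test helps at only a few values of $K$. This is used in [18] to bound the cost of estimating $K$, and in [19], where the information is summed over dyadic scales of $K$. Our argument must handle overlapping windows of all widths at once.

### C. Notation

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and $h_2$ for the binary entropy. A positive integer $\alpha$ is fixed throughout. Implied constants depend only on $\alpha$, except that they may also depend on $\beta$ where it appears. Time is counted in operations on words of $\mathcal O(\log n)$ bits.

## II. Problem Statement

An unknown set $D\subseteq[n]$ has size $K$. Given the pools, the tests are independent, and a pool with $s$ defectives is positive with probability

$$f(s)=\begin{cases}0,&s\le\ell,\\ 1/2,&\ell<s<u,\\ 1,&s\ge u.\end{cases}$$

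A triple $(K,\ell,u)$ is *admissible* if $0\le\ell<u\le K/\kappa$ and $K\le n$. Here $\kappa\ge48$ is a sufficiently large constant depending on $\alpha$, so both $K$ and $n$ are large.

Let $\Pi$ be a nonempty set of admissible triples, and let $K_+$ be the largest $K$ in it. A *scheme* consists of a random non-adaptive design and a decoder, both depending only on $n$ and $\Pi$. It must succeed for each triple in $\Pi$ and each fixed $D$ of the corresponding size. Probabilities are over the design and the test results. As in [1], the design and the decoder's tables are prepared off-line.

The function $f$ jumps at $\tau=\ell+1$ and at $\tau=u$, and a design may aim at either jump. We assign each pair $(K,\tau)$ to the *tile*

$$(a,j),\qquad a=\lfloor\log_4\tau\rfloor,\quad j=\lfloor 2^a\ln(K/\tau)\rfloor .$$

Pairs in one tile call for essentially the same pool size. For a set $P$ of pairs, let $\mathrm{wt}(P)$ be the sum, over the tiles that meet $P$, of the largest $K$ among the pairs of $P$ in that tile.

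A *selection* is a set $P$ obtained by choosing one of $(K,\ell+1)$ and $(K,u)$ for each triple in $\Pi$. We define

$$\Phi(\Pi)=\min\{\mathrm{wt}(P):P\text{ is a selection}\}.$$

Note that $\Phi(\Pi)\ge K_+$, and that $\Phi$ is monotone under inclusion.

## III. Main Results

We first examine how the frequency of positive results depends on the pool density. We then describe the algorithm, and finally prove the upper and lower bounds.

We will use the following estimate. If $S\sim\mathrm{Bin}(N,p)$ with $0<p\le1/2$ and $\mu=Np$, then for every integer $0\le k\le N$,

$$\Pr[S=k]\ge\frac{\exp(-2(k-\mu)^2/\mu)}{\sqrt{8(k+1)}}.\tag{1}$$

This follows from $\binom Nk\ge2^{Nh_2(k/N)}/\sqrt{8(k+1)}$ [20, Lemma 17.5.1] and from bounding the relative entropy, in nats, between $\mathrm{Bern}(k/N)$ and $\mathrm{Bern}(p)$ by $(k/N-p)^2/(p(1-p))$.

Let $(\tau,\theta)$ be either $(\ell+1,0)$ or $(u,1/2)$. In both cases,

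$$f(\tau-1)\le\theta,\qquad f(\tau)\ge\theta+1/2.\tag{2}$$

Put $F(p)=\mathbb Ef(S)$ for $S\sim\mathrm{Bin}(K,p)$. This is a nondecreasing polynomial on $[0,1]$. The *window* of $\tau$ is the interval of $p$ on which $\theta+0.1\le F(p)\le\theta+0.4$.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that, in the window of $\tau$,*

$$\frac\tau{10}\le Kp\le12\tau,\qquad|Kp-\tau|\le11\sqrt\tau,\qquad c_0\sqrt\tau\le\frac{dF}{d\ln p}\le4\sqrt\tau .$$

*Proof:* Let $\mu=Kp$ and $Q=\Pr[S\ge\tau]$. By (2) and monotonicity, $(\theta+1/2)Q\le F\le\theta+Q$, so $0.1\le Q\le0.9$. Markov's inequality gives $\mu\ge\tau/10$. Chebyshev's inequality gives $(\mu-\tau)^2\le10\mu$, and hence

$$|\mu-\tau|\le5+\sqrt{25+10\tau}\le11\sqrt\tau .$$

In particular $\mu\le12\tau$ and $p\le1/2$.

By Cauchy–Schwarz,

$$pF'(p)=\frac{\mathrm{Cov}(f(S),S)}{1-p}\le\sqrt\mu\le4\sqrt\tau .$$

For the lower bound, let $S'\sim\mathrm{Bin}(K-1,p)$. Then

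$$pF'(p)=\mu\,\mathbb E[f(S'+1)-f(S')]\ge\frac\mu2\Pr[S'=\tau-1].$$

The mean of $S'$ is at least $\tau/20$ and within $12\sqrt\tau$ of $\tau-1$. By (1), the last probability is $\Omega(1/\sqrt\tau)$. ■

### A. Self-Calibrating Algorithm for Threshold Group Testing

The design consists of calibration tests and a collection of independent *modules*. The calibration results tell the decoder which module to read.

A module has parameters $(\Lambda,q)$, where $\Lambda\ge1$ is a power of four and $\ln(1/q)$ is a nonnegative integer multiple of $1/\sqrt\Lambda$. With $C_1=4(58/c_0)^2$, we say that the module *fits* $(K,\tau)$ if

$$\tau\le\Lambda\le C_1\tau,\qquad Kq\ge\tau/30,\qquad|Kq-\tau|\le23\sqrt\tau.\tag{3}$$

In that case $Kq\le24\tau$, $q\le1/2$, and $\Lambda/q=\Theta(K)$. We fix a selection $P$ of minimum weight and include every module that fits some pair in $P$.

**Calibration.** Let $\eta$ be the largest power of two smaller than $1/(400\sqrt{K_+})$. Put $p_i=e^{-i\eta}$ for $i=0,\dots,I$, where $I$ is the first index with $p_I\le1/(10K_+)$. For each $i$, run $\lceil C\log n\rceil$ tests that contain each item independently with probability $p_i$, where $C$ is a large constant. Let $\hat F_i$ be the fraction that are positive. Since $I=\mathcal O(\sqrt{K_+}\log K_+)$, this takes $\mathcal O(K_+\log n)$ tests.

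For each $\theta\in\{0,1/2\}$, the decoder does the following.

1. For a target $y$, binary search finds an index $i$ with $\hat F_i\ge y>\hat F_{i+1}$. Let $p'$ and $p''$ be the values $p_i$ found for $y=\theta+0.2$ and $y=\theta+0.3$.
2. Let $\Delta=\ln(p''/p')$, and let $\Lambda$ be the least power of four with $\Lambda\ge(c_0\Delta)^{-2}$.
3. Round $\ln(1/p')$ up to a multiple of $1/\sqrt\Lambda$ to obtain $\ln(1/q)$.

It then decodes one of the two modules so named that is present in the design. If a step cannot be carried out, it reports failure.

**Lemma 2.** *With probability $1-\mathcal O(n^{-\alpha})$, the module named for $\theta=0$ fits $(K,\ell+1)$ and the module named for $\theta=1/2$ fits $(K,u)$. Calibration takes time $\mathcal O(\log^2n)$.*

*Proof:* By Hoeffding's inequality and a union bound, with the stated probability $|\hat F_i-F(p_i)|\le0.01$ for all $i$. Assume this. Since $F(1)=1$ and $F(p_I)\le Kp_I\le0.1$, each target lies between $\hat F_I$ and $\hat F_0$. Binary search therefore finds a suitable index, whether or not $\hat F_i$ is monotone.

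At that index, $F(p_i)\ge y-0.01$ and $F(p_{i+1})<y+0.01$. By Lemma 1, raising $F$ from $y+0.01$ to $y+0.02$ requires $\ln p$ to grow by at least $0.01/(4\sqrt\tau)>\eta$. Hence $F(p_i)\le y+0.02$.

So $p'$ and $p''$ lie in the window of $\tau$, and $0.07\le F(p'')-F(p')\le0.13$. Lemma 1 gives

$$\frac{0.07}{4\sqrt\tau}\le\Delta\le\frac{0.13}{c_0\sqrt\tau},$$

which implies $\tau\le\Lambda\le C_1\tau$. Moreover, $Kq\ge Kp'/e\ge\tau/30$ and $0\le Kp'-Kq\le Kp'/\sqrt\Lambda\le12\sqrt\tau$. Together with $|Kp'-\tau|\le11\sqrt\tau$, this proves (3).

Each search evaluates $\mathcal O(\log n)$ frequencies, in time $\mathcal O(\log n)$ each. The other steps are arithmetic on the indices. ■

**Rounds.** A module is built from *rounds*. A round is given a labelling $\phi$ of the items and lets the decoder ask whether any defective has a given label $z$. Let $w_z=|D\cap\phi^{-1}(z)|$.

A round has $B=\lceil3600/q\rceil$ blocks of $W=C_2\Lambda$ tests, where $C_2$ is a sufficiently large constant power of two. Let $\mathbf H\in\{\pm1\}^{W\times W}$ be the Sylvester–Hadamard matrix. Each label $z$ independently draws a uniform block $\mathrm{blk}(z)$, a uniform column $\mathrm{col}(z)$ and a uniform sign $\mathrm{sgn}(z)$. The pool of test $i$ in a block is the union of two parts.

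- The *signal* holds all items whose label $z$ drew this block and satisfies $\mathrm{sgn}(z)H_{i,\mathrm{col}(z)}=1$. A label enters the signal with probability $\sigma=1/(2B)$.
- The *background* holds each item independently with probability $\rho=(q-\sigma)/(1-\sigma)$, and is drawn afresh for each test.

Thus $\sigma+(1-\sigma)\rho=q$ and $q/2\le\rho\le q$. Given the results $Y_1,\dots,Y_W\in\{0,1\}$ of block $\mathrm{blk}(z)$, the round declares $z$ *present* if

$$T_z:=\mathrm{sgn}(z)\sum_{i=1}^WH_{i,\mathrm{col}(z)}Y_i>5\sqrt W .$$

One fast Hadamard transform per block takes total time $\mathcal O(BW\log W)$. After that, each query takes constant time.

**Lemma 3.** *Suppose the module fits $(K,\tau)$ with $\tau\in\{\ell+1,u\}$, and $\sum_zw_z^2\le2K$. For each fixed label $z$, a round correctly decides whether $w_z>0$ with probability at least $3/4$.*

*Proof:* Condition on $\mathrm{blk}(z)$. Realize the results of this block as $Y_i=\mathbf 1\{U_i\le f(S_i)\}$, where $S_i$ counts the defectives in pool $i$ and the $U_i$ are independent and uniform on $(0,1)$. Let $Y_i^0$ be the result, with the same $U_i$ and the same background, when label $z$ is deleted from the signal. Let $T^0$ be the statistic $T_z$ computed from $\mathbf Y^0$.

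The vector $\mathbf Y^0$ is independent of $\mathrm{col}(z)$, so

$$\mathbb E[(T^0)^2\mid\mathbf Y^0]=\|\mathbf H^\top\mathbf Y^0\|^2/W=\|\mathbf Y^0\|^2\le W .$$

Hence $|T^0|\le5\sqrt W$ except with probability $1/25$. If $w_z=0$, then $T_z=T^0$ and we are done.

Suppose $w_z>0$, and let $A$ be the set of tests whose signal contains label $z$. Then

$$T_z=T^0+\sum_{i\in A}(Y_i-Y_i^0),$$

and every summand is nonnegative because $f$ is nondecreasing. It remains to show that the sum is likely to exceed $10\sqrt W$.

Let $V_i$ count the defectives with labels other than $z$ in the signal of test $i$. By (3), $\sigma K\le\tau/300$. Therefore

$$\mathbb EV_i=\sigma(K-w_z)\le\tau/300,\qquad\mathrm{Var}\,V_i\le2\sigma K\le\tau/150 .$$

Also $\sigma w_z\le\sigma\sqrt{2K}\le\sqrt\tau$. Call test $i$ *good* if $V_i\le\tau-1$ and $|V_i-\sigma K|\le2\sqrt\tau$. By Markov's and Chebyshev's inequalities, a test fails to be good with probability at most $1/300+1/150=1/100$.

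So at most $W/4$ tests fail to be good, except with probability $1/25$. Also $|A|=W/2$ unless $\mathrm{col}(z)$ is the all-ones column, which has probability $1/W$. Outside these two events, $A$ contains at least $W/4$ good tests.

Now condition on all signals and fix a defective $x_0$ with label $z$. For a good test $i\in A$ with $V_i=v$, we have $Y_i-Y_i^0=1$ whenever three independent events occur:

1. The background misses $x_0$.
2. The background holds exactly $\tau-1-v$ of the $K-v-1$ defectives that are neither $x_0$ nor counted by $V_i$.
3. $f(\tau-1)<U_i\le f(\tau)$.

The first and third each have probability at least $1/2$. The count in the second is binomial with mean $\mu_v=(K-v-1)\rho\ge Kq/4\ge\tau/120$, and

$$v+\mu_v=Kq+(1-\rho)(v-\sigma K)-\rho .$$

Thus $|\tau-1-v-\mu_v|\le26\sqrt\tau$. By (1), the three events occur together with probability at least $c_1/\sqrt\Lambda$, for an absolute constant $c_1>0$.

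Given the signals, these events are independent across tests. The sum therefore dominates a binomial variable with mean $c_1W/(4\sqrt\Lambda)=(c_1\sqrt{C_2}/4)\sqrt W$. For large $C_2$, this mean exceeds both $20\sqrt W$ and $100$. By Chebyshev's inequality, the sum is at most half of this mean with probability at most $1/25$. The total error probability is at most $3/25+1/W\le1/4$. ■

**The sparse-graph code.** We now assemble a module. Set

$$\hat K=\lceil24\Lambda/q\rceil,\qquad M=30\hat K,\qquad d=2\alpha+2,\qquad b=\lceil\log\log n\rceil .$$

If the module fits $(K,\tau)$, then $K\le\hat K=\mathcal O(K)$. Draw $d$ independent uniformly random maps $g_1,\dots,g_d:[n]\to[M]$. Each defines a bipartite graph with the items on the left and $M$ right nodes.

The *payload* of item $x$ is the binary encoding of $(x,g_1(x),\dots,g_d(x))$, which has $\mathcal O(\log n)$ bits. Encode it by a Reed–Solomon code over $\mathbb F_{2^b}$ of rate at most $1/2$ and length $m$, where

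$$8(\alpha+2)\frac{\log n}{b}\le m=\mathcal O\Big(\frac{\log n}{b}\Big).$$

Such a code exists because $m\le2^b$ for large $n$. It is linear, and any $\lfloor m/4\rfloor$ symbol errors can be corrected in $\mathcal O(m^2)$ field operations [21]. Field operations are done by table look-up.

For each graph $g$ and each position $j\in[m]$, give every item an independent uniform *tag* of $3b$ bits. The item's *word* is its tag followed by the $j$th symbol of its codeword, so it has $4b$ bits. For each level $r=1,\dots,4$, use the labelling

$$\phi_r(x)=\big(g(x),\ \text{the first }rb\text{ bits of the word of }x\big),$$

and run $R=32b$ independent rounds with it. The module has $4dmR=\mathcal O(\log n)$ rounds, and hence $\mathcal O((\Lambda/q)\log n)$ tests.

For each graph and position, the decoder starts from the list $\mathcal L_0=[M]$. At level $r$, it queries all $2^b$ extensions of each member of $\mathcal L_{r-1}$. It puts in $\mathcal L_r$ those declared present by a majority of the $R$ rounds. If $|\mathcal L_r|>2\hat K$, the search aborts and $\mathcal L_4$ is taken to be empty.

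For each right node, the decoder records how many members of $\mathcal L_4$ belong to that node and the sum of their code symbols. Over the $m$ positions, it takes the most frequent count and applies Reed–Solomon decoding to the sequence of sums. The results are its estimates of the node's *count*, the number of adjacent defectives, and the node's *sum*, the XOR of their payloads.

Put $L=\lfloor\log K\rfloor$. Call a graph *regular* if the counts of its right nodes are all at most $L$ and their squares sum to at most $2K$.

**Lemma 4.** *Suppose the module fits $(K,\tau)$ with $\tau\in\{\ell+1,u\}$, and fix regular graphs $g_1,\dots,g_d$. With probability $1-\mathcal O(n^{-\alpha})$, all counts and sums are recovered correctly.*

*Proof:* Fix a graph, a right node $c$ and a position. Each $\phi_r$ refines the graph's partition of the items, so Lemma 3 applies for every choice of tags. By Hoeffding's inequality, the majority answer on a fixed label is wrong with probability at most $e^{-R/8}\le2^{-4b}$. We bound three events.

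First, the search may abort. At level $r$ it makes at most $M2^b$ queries, and these are chosen independently of that level's rounds, given the labellings. An abort requires more than $\hat K$ false positives. By Markov's inequality, an abort at some level has probability at most $120\cdot2^{-3b}$.

Second, two defectives adjacent to $c$ may share a tag. Since $L\le2^b$, this has probability at most $(L^2/2)2^{-3b}\le2^{-b}/2$.

Third, the majority may be wrong on an extension of $c$ itself, or on an extension of the label of a defective adjacent to $c$. There are at most $4L2^b$ such extensions, so this has probability at most $4\cdot2^{-2b}$.

Suppose none of these events occurs. By induction on $r$, the members of $\mathcal L_r$ belonging to $c$ are exactly the level-$r$ labels of its defectives. At level 4 these labels are distinct, so the recorded count is correct. By linearity, the recorded sum is the correct symbol of the codeword of the node's sum.

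For large $n$, a position is therefore wrong for $c$ with probability at most $2^{-b}$. Different positions use independent tags and rounds. The probability that at least $m/4$ of them are wrong is at most

$$2^m2^{-bm/4}\le2^{-bm/8}\le n^{-\alpha-2}.$$

Otherwise the count and sum of $c$ are recovered. A union bound over the $dM=\mathcal O(n)$ right nodes completes the proof. ■

Finally, the decoder *peels*. While some right node has count one, it reads that node's sum as a payload and outputs the item named there. It then removes the item from the counts and sums of its $d$ right nodes, whose indices are part of the payload. It stops after at most $\hat K$ steps, or on meeting an invalid payload.

**Remark 1.** The decoder never consults the backgrounds, the tags or the maps $g_i$. It stores only the block, column and sign of each label in each round, a directory of modules, and the field tables. By the count of modules below, this is $\mathcal O(\Phi(\Pi)\log^5n)$ words in all.

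**Example 1.** Suppose that three defectives share a right node, and that their code symbols at some position are $01$, $01$ and $11$. If their tags differ, a successful search returns three words, with count $3$ and sum $11$. Without tags, the first two would merge, giving count $2$ and sum $10$. The tags thus turn presence queries into linear measurements, which makes peeling possible.

### B. Analysis

**Theorem 1.** *For every positive integer $\alpha$ there is a constant $\kappa$ such that the following holds. For every nonempty set $\Pi$ of admissible triples, there is a non-adaptive scheme with $\mathcal O(\Phi(\Pi)\log n)$ tests. For every $(K,\ell,u)\in\Pi$ and every defective set $D$ of size $K$, with probability at least $1-K^{-\alpha}$ its decoder outputs $D$ in time $\mathcal O(K\log^2n)$.*

*Proof:* It suffices to bound the error probability by $\mathcal O(K^{-\alpha})$, since we can then raise $\alpha$ by one and enlarge $\kappa$. The scheme can fail in four ways.

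(I) Calibration does not lead to a module that is present and fits.

(II) Some graph of that module is not regular.

(III) The graphs are regular, but some count or sum is wrong.

(IV) Peeling the true counts and sums stops before finding all of $D$.

One of $(K,\ell+1)$ and $(K,u)$ belongs to $P$, and all modules that fit it are present. So Lemma 2 gives $\Pr[\mathrm I]=\mathcal O(n^{-\alpha})$. The modules are independent of the calibration tests, so from now on we may fix a module that fits. Lemma 4 gives $\Pr[\mathrm{III}]=\mathcal O(n^{-\alpha})$.

For (II), consider one graph. Some count exceeds $L$ with probability at most

$$\binom K{L+1}M^{-L}\le\frac K{(L+1)!}=\mathcal O(K^{-\alpha}).$$

Place the defectives one at a time. Let $Z_i$ be the minimum of $L$ and the number of earlier defectives at the right node of the $i$th. Its conditional mean is at most $K/M\le1/30$. The Azuma–Hoeffding inequality gives

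$$\Pr\Big[\sum_iZ_i\ge K/2\Big]\le e^{-K/(3L^2)}=\mathcal O(K^{-\alpha}).$$

If no count exceeds $L$, the squared counts sum to $K+2\sum_iZ_i$. Hence $\Pr[\mathrm{II}]=\mathcal O(K^{-\alpha})$.

For (IV), the remaining defectives form a set of some size $s\ge2$ that meets no right node exactly once. In each graph, at least $s/2$ of its items must then land on a node already taken by an earlier item of the set. For a fixed set and one graph, this has probability at most

$$2^s(s/M)^{s/2}\le\big(s/(e^2K)\big)^{s/2}.$$

Since $d=2\alpha+2$,

$$\Pr[\mathrm{IV}]\le\sum_{s=2}^K\Big(\frac{eK}s\Big)^s\Big(\frac s{e^2K}\Big)^{(\alpha+1)s}\le K^{-\alpha}\sum_{s\ge2}s^\alpha e^{-(2\alpha+1)s}\le K^{-\alpha}.$$

To count the tests, consider a tile $(a,j)$ and the modules that fit some pair in it. By (3), $\Lambda=\Theta(4^a)$, which leaves $\mathcal O(1)$ values of $\Lambda$. Also by (3), $|\ln(Kq/\tau)|\le690/\sqrt\tau$. Since $\ln(K/\tau)$ varies by at most $2^{-a}$ in the tile, $\ln q$ lies in an interval of length $\mathcal O(2^{-a})$. This leaves $\mathcal O(1)$ values of $q$.

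A module that fits $(K,\tau)$ has $\mathcal O(K\log n)$ tests. Summing over the tiles and adding the calibration tests gives $\mathcal O((\mathrm{wt}(P)+K_+)\log n)=\mathcal O(\Phi(\Pi)\log n)$.

For the running time, calibration and the directory search take $\mathcal O(\log^2n)$. In a module that fits, the costs are as follows.

- The Hadamard transforms of the $\mathcal O(\log n)$ rounds take $\mathcal O(K\log n)$ each.
- The searches take $\mathcal O(mM2^bR)=\mathcal O(K\log^2n)$.
- Recovering the counts and sums takes $\mathcal O(Mm^2)=\mathcal O(K\log^2n)$.
- Peeling with a queue of singleton nodes takes $\mathcal O(K)$.

The total is $\mathcal O(K\log^2n)$. ■

**Remark 2.** If $K\ge n^{\Omega(1)}$, the error probability is already any desired inverse power of $n$. In general, take $r=\Theta(\log n/\log\hat K)$ independent copies of each module and return the majority output. For a large enough implied constant, the error probability becomes $2^rK^{-\alpha r/2}+\mathcal O(n^{-\alpha})=\mathcal O(n^{-\alpha})$. With known parameters, this uses $\mathcal O(K\log^2n)$ tests and $\mathcal O(K\log^3n)$ time.

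We next show that no design, whatever its decoding time, can use substantially fewer tests.

**Theorem 2.** *Let $\Pi$ be a nonempty set of admissible triples with $K_+\le n/2$. Suppose a randomized non-adaptive scheme uses at most $t$ tests and recovers every defective set, for every triple in $\Pi$, with probability at least $1/2$. Then*

$$t=\Omega\big(\Phi(\Pi)\log(n/K_+)\big).$$

*In particular, Theorem 1 is optimal up to a constant factor when $K_+\le n^\beta$ for a constant $\beta<1$.*

*Proof:* Put $E=\log(n/K_+)\ge1$. Discard empty pools, and give a pool of size $s$ the *location* $\xi=\ln(n/s)$. Let $\nu(I)$ be the expected number of pools located in $I\subseteq\mathbb R$. The measure $\nu$ has total mass at most $t$ and does not depend on the true triple.

*Step 1: one constraint per triple.* Fix a triple and let $D$ be uniform. For a pool at $\xi$, the number $S$ of defectives is hypergeometric with mean $\mu=Ke^{-\xi}$. For a threshold $\tau$, put $z=|\ln(K/\tau)-\xi|$.

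Chernoff bounds hold for sampling without replacement [22]. They bound $\Pr[S\ge\tau]$ when $\mu\le\tau$, and $\Pr[S\le\tau]$ when $\mu\ge\tau$, by

$$e^{\tau-\mu}(\mu/\tau)^\tau\le e^{-\tau(e^{-z}-1+z)}\le e^{-\tau\min(z^2,z)/3}.$$

Since $h_2(p)\le2\sqrt{p(1-p)}$, the entropy of $\mathbf 1\{S\ge\tau\}$ is at most

$$G_{K,\tau}(\xi):=2e^{-\tau\min(z^2,z)/6}.$$

Condition on the randomness of the design and the decoder. The results depend on $D$ only through the indicators $\mathbf 1\{S\ge\ell+1\}$ and $\mathbf 1\{S\ge u\}$ of the pools. By Fano's inequality and subadditivity of entropy,

$$\int(G_{K,\ell+1}+G_{K,u})\,d\nu\ge\frac12\log\binom nK-1\ge\frac{KE}4 .$$

For each triple, select a threshold $\tau$ with $\int G_{K,\tau}\,d\nu\ge KE/8$. This defines a selection $P$, and it suffices to prove $\mathrm{wt}(P)E=\mathcal O(t)$.

*Step 2: distant pools.* For each tile $J=(a,j)$ that meets $P$, let $(K_J,\tau_J)$ be a pair of $P$ in it with the largest $K$. Write $I_{a,j}=[j2^{-a},(j+1)2^{-a})$, so that $\ln(K_J/\tau_J)\in I_{a,j}$.

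For $\xi\in I_{a,j+k}$, we have $z\ge(|k|-1)2^{-a}$. Since $\tau_J\ge4^a$,

$$G_{K_J,\tau_J}(\xi)\le\begin{cases}3e^{-|k|/6},&|k|\le2^a,\\ 2e^{-2^a(|k|-1)/6},&|k|>2^a.\end{cases}$$

Call $J$ *far* if the intervals with $|k|>2^a$ contribute at least $K_JE/16$ to its integral. For fixed $a$ and $k$, the intervals $I_{a,j+k}$ are disjoint as $j$ varies. Therefore

$$\sum_{J\text{ far}}K_JE\le16t\sum_{a\ge0}\sum_{|k|>2^a}2e^{-2^a(|k|-1)/6}=\mathcal O(t).$$

*Step 3: nearby pools.* Every other tile satisfies

$$\sum_{|k|\le2^a}3e^{-|k|/6}\,\nu(I_{a,j+k})\ge K_JE/16 .$$

Since $\sum_{k\in\mathbb Z}3e^{-|k|/12}<75$, there is a shift $k_J$ with $|k_J|\le2^a$ for which the interval $I_J=I_{a,j+k_J}$ has positive measure and

$$r_J:=\frac{K_JE}{\nu(I_J)}\le1200\,e^{-|k_J|/12}.$$

Summing over these tiles,

$$\sum_JK_JE=\int\sum_{J:\,\xi\in I_J}r_J\;d\nu(\xi).\tag{4}$$

Fix $\xi$ and $k$, and consider the tiles with $k_J=k$ and $\xi\in I_J$. They have distinct values of $a$, and their intervals are nested. Each satisfies $|\ln(K_J/\tau_J)-\xi|\le2$, and so

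$$4^ae^{\xi-2}\le K_J\le4^{a+1}e^{\xi+2}.$$

Let $J^*$ be the one with the largest value $a^*$. Then $\nu(I_J)\ge\nu(I_{J^*})$, which gives $r_J\le4e^4\,4^{a-a^*}r_{J^*}$. These tiles thus contribute $\mathcal O(e^{-|k|/12})$ to the integrand in (4).

Summing over $k$ shows that the integrand is $\mathcal O(1)$, so (4) is $\mathcal O(t)$. Together with Step 2, this proves the theorem. ■

It remains to evaluate $\Phi$ for natural kinds of prior knowledge.

**Corollary 1.** *Let all triples be admissible and let $K_+\le n^\beta$ for a constant $\beta<1$. The optimal number of non-adaptive tests has the following order, and it is attained with the decoding time and error probability of Theorem 1.*

1. *If $K$ and at least one threshold are known, it is $\Theta(K\log n)$.*
2. *If $\ell$ and $u$ are known and $K$ is any integer in $[(1-\delta)K_+,K_+]$, where $0\le\delta<1$ and $(1-\delta)K_+\ge\kappa u$, it is $\Theta((1+\delta\sqrt{\ell+1})K_+\log n)$.*
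3. *If $\Pi$ consists of all admissible triples with $K\le K_+$ and $\ell<\lambda_+$, for an integer $1\le\lambda_+\le K_+/(2\kappa)$, it is $\Theta(\sqrt{\lambda_+}K_+\log n)$.*

*Proof:* In case 1, selecting the known threshold gives $\Phi=K$.

For the other upper bounds, always select $\tau=\ell+1$. Every pair in tile $(a,j)$ satisfies

$$4^ae^{j/2^a}\le K<4e\cdot4^ae^{j/2^a}.$$

Summing a geometric series in $j$, the tiles with a given $a$ and with $K\le K_+$ have total weight $\mathcal O(2^aK_+)$. Summing over $4^a\le\lambda_+$ gives the upper bound in case 3.

The bound for a single $a$ gives the upper bound in case 2 when $\delta>1/2$. When $\delta\le1/2$, at most $2+2\delta\sqrt{\ell+1}$ tiles are met, each of weight at most $K_+$. Neither argument uses knowledge of $u$.

For the lower bound in case 2, at least $\delta K_+/2$ of the possible values of $K$ are at least $K_+/2$. For a fixed $\tau\ge\ell+1$, one tile contains at most

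$$1+2K_+/\sqrt\tau\le3K_+/\sqrt{\ell+1}$$

of these values. There are at most two choices of $\tau$, so every selection meets at least $\delta\sqrt{\ell+1}/12$ tiles of weight at least $K_+/2$. Combining this with $\Phi\ge K_+$ proves case 2.

In case 3, $\Pi$ contains the family of case 2 with $\ell+1=u=\lambda_+$ and $\delta=1/2$. The lower bound follows by monotonicity of $\Phi$. ■

**Remark 3.** The square-root factor in Corollary 1 is a cost of non-adaptivity. With two stages, one can run the calibration tests first and then build only one of the modules they name. For any admissible triple with $K\le K_+$, this uses $\mathcal O((K+\sqrt{K_+}\log K_+)\log n)$ tests, with the same probability of success.

## IV. Conclusion

For stochastic threshold group testing with $u\le K/\kappa$ and $K\le n^\beta$, we determined the number of non-adaptive tests up to a constant factor under every form of prior knowledge of $(K,\ell,u)$. The optimum is $\Theta(\Phi(\Pi)\log n)$, and it is attained with error probability $K^{-\alpha}$ and decoding time $\mathcal O(K\log^2n)$. We have not determined the leading constant, and our analysis does not cover thresholds close to $K$.
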